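\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\G}{\mathbf{G}}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\acd}{acd}
\DeclareMathOperator{\ard}{ard}
\DeclareMathOperator{\diag}{diag}

\title{How small can the unimodular multipliers of a polynomial matrix be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\F\in\K[x]^{n\times n}$ be nonsingular of degree $d\ge1$, where the field
$\K$ has at least $8n^3d$ elements. Fast Hermite form algorithms discard the
unimodular multiplier because of its degree. We determine how far this degree can
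be lowered. For an explicit $\F$, every triangularizing multiplier has average
column degree at least $(n-1)d/2$, in whatever order the rows are taken. For every
$\F$, a random constant row transformation brings this down to $d\ln n+O(d)$ with
probability at least $1/2$. For generic $\F$, no constant row transformation does
better than $(d-1)\ln n-O(d)$. For the Smith form $\m L\F\U=\m S$ we determine,
for each $\F$, the least sum of the average row degree of $\m L$ and the average
column degree of $\U$, up to a constant factor and an additive $O(d)$. Its worst
case is $\Theta(d\log n)$. Multipliers of average degree $O(d\log n)$ are found by
a Las Vegas algorithm using $O^{\sim}(n^\omega d)$ field operations.
\end{abstract}

\section{Introduction}

A nonsingular matrix $\F\in\K[x]^{n\times n}$ of degree $d$ can be made triangular
by one unimodular multiplier and diagonal by two:
\[
\F\U=\begin{bmatrix}t_{11}&&\\ \vdots&\ddots&\\ t_{n1}&\cdots&t_{nn}\end{bmatrix}
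\qquad\text{or}\qquad
\m L\F\U=\m S=\begin{bmatrix}s_1&&\\&\ddots&\\&&s_n\end{bmatrix}.
\]
Up to constants, the $t_{ii}$ are the diagonal entries of the Hermite form. When
the $s_i$ are monic and $s_1\mid\cdots\mid s_n$, the matrix $\m S$ is the Smith
form. This paper concerns the degrees of the multipliers.

The forms themselves can be computed in $O^\sim(n^\omega d)$ field operations,
where $\omega$ is a feasible exponent for matrix multiplication and $O^\sim$ hides
logarithmic factors. Las Vegas algorithms are due to Storjohann \cite{St03} for the
Smith form, and to Gupta and Storjohann \cite{GS11,Gu11} for the Hermite form. Zhou
and Labahn \cite{ZL16} gave a deterministic Hermite form algorithm, which finds the
diagonal at a cost governed by the average column degree. Labahn, Neiger and Zhou
\cite{LNZ17} extended that cost to the whole form.

The diagonal is found in \cite{ZL16,LNZ17} by block elimination with kernel bases
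and column bases. The multiplier is left out because its degree may be too large.
The evidence given in \cite[Section 3]{LNZ17} is a matrix whose Hermite multiplier
has $\Theta(n^3d)$ coefficients. However, that matrix is already triangular. Unlike
the Hermite multiplier, a triangularizing multiplier is far from unique, and for
determinants, linear systems or Smith forms one may also transform the rows. It is
natural to ask how much these freedoms can save.

The same question arises for Smith multipliers. Kaltofen, Krishnamoorthy and
Saunders \cite{KKS90} obtain them from a Hermite form after random constant
preconditioning, and Villard \cite{Vi95} gave a deterministic method. Hermite
multipliers have average degree of order $nd$ even for generic input. For integer
matrices, Birmpilis, Labahn and Storjohann \cite{BLS23} compute small matrices $\U$
and $\m L^{-1}$ quickly, but this does not make $\m L$ small. We know of no earlier
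$o(nd)$ bound for the average degrees of $\m L$ and $\U$ together, and of no
earlier lower bound growing faster than $d$.

Write $\acd$ and $\ard$ for average column degree and average row degree, and put
$\eta_n=1+\frac12+\dots+\frac1n$. In Section~\ref{sec:prelim} we define, from the
degrees of the invariant factors, a number $\lambda(\F)$ between $d$ and $d\eta_n$.
For $d\ge1$ and $|\K|\ge8n^3d$ we prove the following.
\begin{enumerate}
\item Row pivoting does not help in the worst case. For an explicit $\F$ and every
row order, triangularization forces $\acd\U\ge(n-1)d/2$
(Theorem~\ref{thm:pivot}).
\item For every $\F$ and a random constant matrix $C$, with probability at least
$1/2$, the least $\acd\U$ with $C\F\U$ triangular lies between $\lambda(\F)-2d$
and $\lambda(\F)+d$ (Theorem~\ref{thm:mix}).
\item For generic $\F$, every invertible constant $C$ leaves
$\acd\U\ge(d-1)\eta_n-d-1$ (Theorem~\ref{thm:generic}).
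\item For every $\F$, the least value of $\ard\m L+\acd\U$ over all Smith
multipliers lies between $(\lambda(\F)-5d)/3$ and $168\,\lambda(\F)$
(Theorems~\ref{thm:smithlow} and~\ref{thm:smithup}). Multipliers achieving
$O(d\log n)$ can be computed in expected $O^\sim(n^\omega d)$ operations
(Theorem~\ref{thm:cost}).
\end{enumerate}
The logarithmic lower bounds concern row and column degrees, the measure used in
\cite{ZL16}. Only in the first result do we also bound the sum of the degrees of
the individual entries from below.

The upper bounds rest on the fact that a random constant row transformation
balances, to within $d$, the kernel degrees of every set of leading rows. Such
balance was known for generic $\F$ in the inversion algorithm of Jeannerod and
Villard \cite{JV05}, and for $\F=xI-A$ from the analysis of block Krylov methods
\cite{KV04}. Here it holds for every $\F$.

Section~\ref{sec:prelim} collects facts on degrees and kernels.
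Section~\ref{sec:tri} treats triangular forms and Section~\ref{sec:smith} treats
the Smith form. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$, $d\ge1$, and $\F\in\K[x]^{n\times n}$ is nonsingular of degree
at most $d$, with invariant factors $s_1\mid\cdots\mid s_n$. Triangular means lower
triangular. The degree of a fraction $a/b$ is $\deg a-\deg b$, and the degree of a
matrix is the largest degree of an entry.

\subsection{Kernel Bases and Column Bases}

We use the following standard facts \cite{Fo75,Ka80}. If $\N$ is column reduced
with column degrees $\cdeg\N=(\nu_i)$, then
$\deg(\N\m y)=\max_i(\nu_i+\deg y_i)$. This is the predictable degree property. If
$\N$ is also square, then $\deg\N^{-1}\le0$. The module generated by the columns of
a matrix of degree $e$ has a column reduced basis of degree at most $e$.

A \emph{minimal kernel basis} is a column reduced basis of the right kernel. For a
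matrix of full row rank, the sum of its column degrees is
\begin{equation}\label{eq:index}
(\text{largest degree of a maximal minor})-(\text{degree of the gcd of the maximal minors}).
\end{equation}
For a shift $\vec\nu$, the shifted degree of $\m y$ is $\max_i(\nu_i+\deg y_i)$,
and $\vec\nu$-minimal kernel bases are defined accordingly.

A unimodular $\U$ makes $\F\U$ triangular exactly when, for each $k$, its last $k$
columns form a basis of the kernel of the first $n-k$ rows of $\F$. In that case
$t_{11}\cdots t_{jj}$ is a gcd of the maximal minors of the first $j$ rows.

\begin{lem}\label{lem:round}
Let $\m u$ be a polynomial vector and $\N$ a polynomial matrix. Suppose that
$\m u=\m r+\N\m z$ with $\m r$ and $\m z$ rational. Then there is a polynomial
vector $\m q$ with $\deg(\m u-\N\m q)\le\max(\deg\m r,\deg\N)$.
\end{lem}
\begin{proof}
Take for $\m q$ the polynomial part of $\m z$.
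\end{proof}

\begin{lem}\label{lem:flag}
Let $\N_k$ be a minimal kernel basis of the first $n-k$ rows of $\F$, with
$\N_n=I$. There is a unimodular $\U$ with $\F\U$ triangular whose last column is
$\N_1$ and whose $k$-th column from the right has degree at most
$\max(\deg\N_k,\deg\N_{k-1})$ for $k\ge2$.
\end{lem}
\begin{proof}
Start with any triangularizing multiplier with last column $\N_1$, and let $\m u$
be its $k$-th column from the right. Some column $\m p$ of $\N_k$ lies outside the
span of $\N_{k-1}$. Then $\m p=a\m u+\N_{k-1}\m b$ with $a$ a nonzero polynomial.
Apply Lemma~\ref{lem:round} with $\m r=\m p/a$. This changes $\m u$ by a
combination of later columns.
\end{proof}

\subsection{The Invariant $\lambda$}

For $1\le k\le n$, let $\gamma_k$ be the largest degree of a minor of $\F$ of order
$n-k$, minus the degree of the gcd of all these minors. In particular $\gamma_n=0$.

\begin{defn}
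Set $\delta_k=d+\gamma_k/k$ and $\lambda(\F)=(\delta_1+\dots+\delta_n)/n$.
\end{defn}

Let $\iota_1\ge\dots\ge\iota_n\ge0$ be the orders at $0$ of the invariant factors
of $x^d\F(1/x)$, and put $\sigma_j=\deg s_{n+1-j}+\iota_j$. Thus
$\sigma_1\ge\dots\ge\sigma_n\ge0$ are the degrees of the invariant factors when
zeros at infinity are counted. The largest degree of a minor of order $n-k$ is
$(n-k)d-\sum_{j>k}\iota_j$. The case $k=0$ gives $\sum_j\sigma_j=nd$, and the other
cases then give $\delta_k=(\sigma_1+\dots+\sigma_k)/k$. Hence
\begin{equation}\label{eq:delta}
\delta_1\ge\dots\ge\delta_n=d,\qquad
\deg s_{n+1-k}\le\delta_k\le nd/k,\qquad
d\le\lambda(\F)\le d\eta_n .
\end{equation}

\subsection{Example}

\begin{exmp}\label{ex:lambda}
A scalar multiple of the identity has $\lambda=d$. If $\deg s_n=nd$, as happens for
generic $\F$, then $\sigma_1=nd$ and $\lambda=d\eta_n$. The example of
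\cite{LNZ17} has ones on the diagonal, $-x^d$ on the subdiagonal and zeros
elsewhere. Its minors of order $n-k$ include $1$ and $\pm x^{(n-k)d}$. So it also
has $\lambda=d\eta_n$, although its Smith form is the identity. \qed
\end{exmp}

\section{Determining the Degree of a Triangularizing Multiplier}\label{sec:tri}

We first allow the rows to be permuted, and then allow any constant row
transformation.

\subsection{Row Permutations}

By \eqref{eq:index} and Lemma~\ref{lem:flag}, column $j$ of a triangularizing
multiplier can always be given degree at most $jd$. Thus $\acd\U\le(n+1)d/2$ is
always possible. This estimate is within $d$ of the truth, even with pivoting.

\begin{thm}\label{thm:pivot}
Let $a_1,\dots,a_n$ be pairwise coprime of degree $d$, for instance
$a_i=x^d-\alpha_i$ with distinct $\alpha_i\in\K$. Let $\F=\diag(a_1,\dots,a_n)-J$,
where $J$ is the all-ones matrix. If $P$ is a permutation matrix, $\U$ is
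unimodular and $P\F\U$ is triangular, then $\acd\U\ge(n-1)d/2$. Moreover the degrees
of the nonzero entries of $\U$ sum to at least $n(n-1)(n-2)d/3$.
\end{thm}
\begin{proof}
The matrix $\F$ is nonsingular since its leading coefficient is. As $P\F P^{-1}$
has the same form as $\F$, we may assume $P=I$. Let $\tau(\m p)$ be the sum of the
entries of $\m p$. Row $i$ of $\F$ annihilates $\m p$ exactly when
$a_ip_i=\tau(\m p)$.

Fix $j$. The columns $\m u_j,\dots,\m u_n$ of $\U$ generate the kernel of the first
$j-1$ rows. This kernel contains a vector $\m p$ with
$\tau(\m p)=a_1\cdots a_{j-1}$: take $p_i=a_1\cdots a_{j-1}/a_i$ for $i<j$ and
adjust $p_n$. Now $a_j$ does not divide $\tau(\m p)$, while it divides
$\tau(\m u_{j+1}),\dots,\tau(\m u_n)$. Therefore $\tau(\m u_j)\ne0$.

Since $a_1\cdots a_{j-1}$ divides $\tau(\m u_j)$, we get $\deg\m u_j\ge(j-1)d$.
Also each of the entries $u_{ij}=\tau(\m u_j)/a_i$ with $i<j$ has degree at least
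$(j-2)d$. Summing over $j$ gives both bounds.
\end{proof}

\subsection{Balancing the Kernels}

For $C\in\K^{n\times n}$ invertible, let $\F_k$ denote the first $n-k$ rows of
$C\F$. Let $\N_k$ be a minimal kernel basis of $\F_k$, and let $\mu_k$ be its
smallest column degree.

\begin{defn}
An invertible $C$ is \emph{good} for $\F$ if the following hold for $1\le k<n$.
\begin{enumerate}
\item[(i)] The maximal minors of $\F_k$ have the same gcd and the same largest
degree as the minors of $\F$ of order $n-k$.
\item[(ii)] $\F_k\m X=gI$ for some nonzero polynomial $g$ and some polynomial
matrix $\m X$ of degree at most $\mu_k$.
\end{enumerate}
\end{defn}

The gcd condition in (i) is the one used in \cite{KKS90}. Condition (ii) is the new
ingredient. We obtain it from a classical observation on spaces of matrices of
bounded rank, found in Flanders \cite{Fl62}.

\begin{lem}\label{lem:good}
If the entries of $C$ are drawn uniformly and independently from a set of $8n^3d$
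elements of $\K$, then $C$ is good with probability at least $1/2$.
\end{lem}
\begin{proof}
We give nonzero polynomials over $\overline\K$ in the entries of $C$, with degrees
summing to at most $4n^3d$, such that $C$ is good when none of them vanishes. The
Schwartz--Zippel lemma then applies. The first polynomial is $\det C$. Now fix $k$
and let $B$ be the first $n-k$ rows of $C$.

For (i), let $z$ be $\infty$ or a root of $\det\F$. Choose a minor $\det\F_{I,J}$
of order $n-k$ with least valuation at $z$. By the Cauchy--Binet formula,
\[
\det(B\F)_{*,J}=\sum_{I'}\det B_{*,I'}\,\det\F_{I',J}.
\]
In the expansion of this sum at $z$, the coefficient at that least valuation is a
polynomial of degree $n-k$ in $B$. It is nonzero, as one sees by letting $B$ select
the rows $I$. If it does not vanish, the two families of minors in (i) have the
same least valuation at $z$. At all other points $\F(z)$ is invertible and both
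least valuations are zero. Over all $k$ and $z$, these polynomials have total
degree at most $(nd+1)n^2/2\le n^3d$.

For (ii), let $\Phi_t(B)$ be the linear map $\m p\mapsto B\F\m p$ on vectors of
degree at most $t$. It depends linearly on $B$. Let $\mu$ be the least $t$ such
that $\Phi_t(B)$ has a nonzero kernel for every $B$ over $\overline\K$. Counting
dimensions gives $\mu\le(n-k)d$. We require $\Phi_{\mu-1}(B)$ and $\Phi_\mu(B)$ to
have the largest rank possible over $\overline\K$. Each requirement is ensured by
one minor, of degree at most $n(\mu+1)\le n^2d$ in $B$. Over all $k$ this
contributes at most $2n^3d$.

Under these requirements $\mu_k=\mu$. Let $\m p$ be a column of $\N_k$ of degree
$\mu$. We claim that $B'\F\m p$ lies in the image of $\Phi_\mu(B)$ for every
constant $B'$. Suppose not, and choose $\m p_1,\dots,\m p_\rho$ whose images form a
basis of that image. The vectors
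\[
(B+\epsilon B')\F\m p_1,\ \dots,\ (B+\epsilon B')\F\m p_\rho,\ B'\F\m p
\]
are linearly independent over $\overline\K$ for $\epsilon=0$, and hence for some
$\epsilon\neq0$. They all lie in the image of $\Phi_\mu(B+\epsilon B')$, because
$B\F\m p=0$. This contradicts the maximality of the rank.

Let $g$ be a nonzero entry of $\F\m p$. Taking for $B'$ matrices with a single
nonzero entry, we see that every column of $gI$ is in the image of $\Phi_\mu(B)$.
These linear systems are defined over $\K$, so they have solutions over $\K$. The
solutions are the columns of $\m X$.
\end{proof}

\begin{lem}\label{lem:balance}
If $C$ is good, then the column degrees of $\N_k$ differ by at most $d$ and lie in
$[\delta_k-2d,\ \delta_k]$.
\end{lem}
\begin{proof}
For $k=n$ they are all zero. For $k<n$ consider $gI_n-\m X\F_k$. It has degree at
most $\mu_k+d$, and its columns lie in the kernel of $\F_k$. It acts on this kernel
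as multiplication by $g$, so it has rank $k$. By the predictable degree property,
its columns are combinations of those columns of $\N_k$ that have degree at most
$\mu_k+d$. Hence all $k$ columns of $\N_k$ have degree at most $\mu_k+d$. By (i)
and \eqref{eq:index}, their average degree is $\gamma_k/k=\delta_k-d$.
\end{proof}

\begin{exmp}
Let $\F=\diag(1,\dots,1,x^d)$ and $1<k<n$, so that $\gamma_k=d$. The kernel of
$\F_k$ contains $k-1$ independent constant vectors. For good $C$ the column degrees
of $\N_k$ are therefore $0,\dots,0,d$, and the gap $d$ is attained. \qed
\end{exmp}

\begin{thm}\label{thm:mix}
Let $C$ be good for $\F$. The least value of $\acd\U$, over unimodular $\U$ with
$C\F\U$ triangular, lies between $\lambda(\F)-2d$ and $\lambda(\F)+d$. In
particular it is at most $d(\eta_n+1)$.
\end{thm}
\begin{proof}
The $k$-th column of $\U$ from the right is a nonzero kernel vector of $\F_k$. So
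its degree is at least $\delta_k-2d$, which gives the lower bound. By
Lemma~\ref{lem:balance} and \eqref{eq:delta}, the multiplier given by
Lemma~\ref{lem:flag} for $C\F$ has column degrees summing to at most
$\delta_1+(\delta_1+\dots+\delta_{n-1})\le nd+n\lambda(\F)$.
\end{proof}

\subsection{A Lower Bound for Every Constant Transformation}

A matrix $C$ tailored to $\F$ might do better than a random one. For generic $\F$
and $d\ge2$ it cannot remove the logarithm.

\begin{thm}\label{thm:generic}
There is a nonzero polynomial in the $n^2(d+1)$ coefficients of $\F$ with the
following property. Whenever it does not vanish, every invertible constant $C$ and
unimodular $\U$ with $C\F\U$ triangular satisfy
\[
\acd\U\ \ge\ (d-1)\eta_n-d-1 .
\]
\end{thm}
\begin{proof}
Over an algebraically closed field, the matrices $\F$ that admit a pair $(C,\U)$
violating the bound form a constructible set defined over the prime field. This
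follows from Chevalley's theorem, since the degree of such a $\U$ is bounded. It
therefore suffices to prove the bound when the coefficients of $\F$ are
algebraically independent over the prime field.

Let $e_i$ be the degree of the $i$-th column of $\U$ from the right. Fix $k$, and
let $\m T_k$ be the trailing $k\times k$ block of $C\F\U$. Its $i$-th column from
the right has at most $i$ nonzero entries, each of degree at most $e_i+d$.

Let $W$ be an invertible constant matrix whose last $k$ columns are those of
$C^{-1}$ and whose other columns are unit vectors. Then $W^{-1}\F\U$ is block
triangular with trailing block $\m T_k$. Hence the trailing block of the Hermite
form $\m H$ of $W^{-1}\F$ is the Hermite form of $\m T_k$. Each of the first $n-k$
columns of $\m H$ has at most $\deg\det\F=nd$ coefficients, apart from the leading
$1$ on the diagonal. So $W\m H$ is defined over a field $\mathbb E$ of
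transcendence degree at most
\[
nk+(n-k)nd+\sum_{i\le k}i\,(e_i+d+1).
\]

Let $F_d$ be the coefficient of $x^d$ in $\F$. The matrix $\F F_d^{-1}=x^dI+\cdots$
is the column Popov form of $\F$, and thus also of $W\m H$. By uniqueness of the
Popov form it is defined over $\mathbb E$. Its $n^2d$ lower coefficients are
algebraically independent, since together with the $n^2$ entries of $F_d$ they
generate all coefficients of $\F$. Comparing transcendence degrees gives
\[
\sum_{i\le k}c_i\ge0\quad(1\le k\le n),\qquad\text{where } c_i=i\,(e_i+d+1)-n(d-1).
\]
The weights $1/i$ are positive and decreasing, so partial summation yields
$\sum_{i\le n}c_i/i\ge0$. That is, $\sum_i(e_i+d+1)\ge n(d-1)\eta_n$.
\end{proof}

\begin{rem}
For $d=1$ no positive lower bound holds over an algebraically closed field, because
a nonsingular pencil can then be triangularized with $C$ and $\U$ both constant.
\end{rem}

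\section{Smith Normal Form}\label{sec:smith}

We now allow unimodular row transformations and ask for the Smith form. Here the
lower bound holds for each individual matrix.

\subsection{A Lower Bound for Every Matrix}

The idea is to write $\F^{-1}$ as a sum of rank one terms and to remove the few
terms of largest degree. If the remaining terms had small degree, then a matrix of
small rank and small degree would have to carry the large invariant factors.

\begin{thm}\label{thm:smithlow}
Let $\K$ be any field, and let $\m L,\U$ be unimodular with $\m L\F\U=\m S$ in
Smith form. Then
\[
\ard\m L+\acd\U\ \ge\ \frac{\lambda(\F)-5d}{3}.
\]
If $\deg s_n=nd$, then $\ard\m L+\acd\U\ge d(\eta_n-2)$.
\end{thm}
\begin{proof}
Let $\m l_i$ be the rows of $\m L$ and $\m u_i$ the columns of $\U$, and put
$w_i=\deg\m l_i+\deg\m u_i$. Fix $k$, and let $e$ be the $k$-th largest of the
$w_i$. Let $I$ be a set of $m\ge1$ indices such that $w_i\le e$ for all
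$i\notin I$. Write
\[
\F^{-1}=\m X+\m M,\qquad
\m X=\sum_{i\in I}\frac{\m u_i\m l_i}{s_i},\qquad
\m M=\sum_{i\notin I}\frac{\m u_i\m l_i}{s_i}.
\]
Then $\deg\m M\le e$. Hence $\m X\F=I_n-\m M\F$ and $\F\m X=I_n-\F\m M$ have degree
at most $e+d$, and $\G=\F\m X\F$ has degree at most $e+2d$.

We also have $\G=(\m L^{-1})_{*,I}\,\m S_{I,I}\,(\U^{-1})_{I,*}$. So $\G$ is a
polynomial matrix of rank $m$, and its minors of order $m$ are divisible by
$\prod_{i\in I}s_i$. Let $\theta$ be the degree of this product, and let $\G_0$ be a
nonsingular $m\times m$ submatrix of $\G$. Then
\begin{equation}\label{eq:theta}
\theta\le\deg\det\G_0\le m(e+2d).
\end{equation}

Suppose first that $\deg s_n=nd$. Let $I$ consist of $n$ and the indices of the
$k-1$ largest $w_i$. Then $m\le k$, and \eqref{eq:theta} gives $e\ge nd/k-2d$.
Averaging over $k$ proves the second claim.

In general we must also account for infinity. Padding $\G_0^{-1}$ with zeros gives
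an $n\times n$ matrix $\G^-$ with $\G\G^-\G=\G$. Cancelling $\F$ on both sides of
this identity yields
\[
\m X=(\m X\F)\,\G^-\,(\F\m X).
\]
By Jacobi's identity and \eqref{eq:theta}, for $0\le j\le m$ the minors of $\G^-$
of order $j$ have degree at most $(m-j)(e+2d)-\theta$. By Cauchy--Binet, those of
$\m X$ have degree at most
\[
2j(e+d)+(m-j)(e+2d)-\theta=m(e+2d)+je-\theta .
\]
Larger minors of $\m X$ vanish. A minor of order $k$ of $\m X+\m M$ is a signed sum
of products of a minor of $\m X$ of some order $j$ and a minor of $\m M$ of order
$k-j$. So the minors of $\F^{-1}$ of order $k$ have degree at most
$m(e+2d)+ke-\theta$.

On the other hand, by Jacobi's identity their largest degree is
$\gamma_k-\deg(s_{n-k+1}\cdots s_n)$. Let $I$ consist of $n-k+1,\dots,n$ and the
indices of the $k-1$ largest $w_i$. Then $m\le2k$ and
$\theta\ge\deg(s_{n-k+1}\cdots s_n)$, so $\gamma_k\le k(3e+4d)$. Thus
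$\delta_k\le3e+5d$, and averaging over $k$ proves the first claim.
\end{proof}

\subsection{Lifting with a Small Inverse}

To match this bound we must lift a matrix given modulo $s$ so that both the lift
and its inverse have small degree. Lifting a unit triangular $m\times m$ matrix
entry by entry may give an inverse of degree about $m\deg s$. We avoid this with
Whitehead's identity and a commutator, devices familiar from bounded factorization
in linear groups \cite{DV88}.

\begin{lem}\label{lem:lift}
Let $|\K|>m$, let $s\ne0$ have degree at most $e$, where $e\geq1$, and let
$\m\Gamma\in\K[x]^{m\times m}$ be unit triangular of degree at most $e$. There is a
unimodular $\m A\equiv\m\Gamma\pmod s$ such that $\m A$ and $\m A^{-1}$ have degree
at most $14e$. Both can be computed in $O^\sim(m^\omega e)$ operations.
\end{lem}
\begin{proof}
If $s$ is constant or $m=1$, take $\m A=I$. Otherwise work over $R=\K[x]/(s)$. Call
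$I+Z$ a \emph{shear} if the set of nonzero rows of $Z$ is disjoint from its set of
nonzero columns. A shear over $R$ lifts to a polynomial shear $I+\m Z$ of degree
less than $e$, whose inverse is $I-\m Z$. It suffices to write $\m\Gamma$ over $R$
as a product of at most $14$ shears and a bounded number of invertible constant
matrices.

Partition the indices into two consecutive groups of size $\lfloor m/2\rfloor$ and
at most one further index. Then $\m\Gamma$ is its block diagonal part times two
shears. Let $\Gamma_1$ and $\Gamma_2$ be the two large diagonal blocks.

Let $\Delta$ be a constant diagonal matrix with distinct nonzero entries. The
triangular matrix $\Gamma_1\Delta$ has diagonal $\Delta$, and the differences of
its diagonal entries are units. Hence $\Gamma_1\Delta=P\Delta P^{-1}$ for a unit
triangular $P$ over $R$. The matrix
\[
w=\begin{bmatrix}0&P\\-P^{-1}&0\end{bmatrix}
 =\begin{bmatrix}I&P\\0&I\end{bmatrix}
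  \begin{bmatrix}I&0\\-P^{-1}&I\end{bmatrix}
  \begin{bmatrix}I&P\\0&I\end{bmatrix}
\]
satisfies $\diag(\Gamma_1,I)=w\,\diag(I,\Delta)\,w^{-1}\diag(\Delta^{-1},I)$. This
uses six shears. The block $\Gamma_2$ takes six more.

To compute $P$, split the triangular matrix as
$\left[\begin{smallmatrix}T_1&0\\Y&T_2\end{smallmatrix}\right]$ and solve
$ZT_1-T_2Z=Y$. Conjugation by
$\left[\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right]$ removes $Y$, and we
recurse on $T_1$ and $T_2$. The equation for $Z$ reduces to four equations of half
the size and $O(1)$ matrix products. Equations of size one need only a division by
a nonzero constant. The total is $O^\sim(m^\omega)$ operations in $R$.
\end{proof}

\subsection{Small Multipliers via Block Elimination}

We use the block elimination step of \cite{ZL16}, but keep its multiplier and
recurse only on the lower block. The upper block has small invariant factors and is
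finished by Lemma~\ref{lem:lift}.

Set $k_0=n$ and $k_b=\lfloor k_{b-1}/2\rfloor$, stopping at $k_r=0$. Partition the
rows into consecutive blocks of sizes $m_b=k_{b-1}-k_b$ for $1\le b\le r$. For a
matrix $\m M$ with $n$ rows, let $\m M_{[b]}$ be its $b$-th block of rows and
$\m M_{>b}$ its last $k_b$ rows. Algorithm~\ref{alg} fails if a requirement is not
met or if the matrix $\m Y$ does not exist.

\begin{algorithm}[ht]
\caption{$\mathrm{SmithMultipliers}(\F,C,\varepsilon_1,\dots,\varepsilon_r)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\F$ over a field with $|\K|>n$, an invertible constant $C$, and bounds
$d\le\varepsilon_1\le\dots\le\varepsilon_r$.
\ENSURE Unimodular $\m L,\U$ with $\m L\F\U$ in Smith form, or failure.
\STATE $\m L:=C$; \ $\N:=I_n$;
\FOR{$b=1,\dots,r$}
\STATE $\m D:=(C\F)_{[b]}\N$; \ $\G_b:=$ a column reduced column basis of $\m D$;
\STATE find a polynomial $\m Y$ with $\m D\m Y=\G_b$ and
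$\deg(\N\m Y)\le3\varepsilon_b$; \ $\m V_b:=\N\m Y$;
\STATE $\N:=\N\cdot\mathrm{MinimalKernelBasis}(\m D,\cdeg\N)$; \ require
$\deg\N\le\varepsilon_b$;
\STATE write the Hermite form of $\G_b$ as $\m\Gamma_b\m S_b$, where $\m S_b$ is
its diagonal part;
\STATE $\m Q_b:=(C\F)_{>b}\m V_b\G_b^{-1}$; \ require $\m\Gamma_b$ and $\m Q_b$ to
be polynomial;
\STATE require $\diag(\m S_1,\dots,\m S_b)$ to be in Smith form and
$\deg\m S_b\le\varepsilon_b$;
\STATE $\m A_b:=$ the lift of $\m\Gamma_b$ modulo the last diagonal entry of
$\m S_b$ (Lemma~\ref{lem:lift});
\STATE $\U_b:=\m V_b\,(\G_b^{-1}\m A_b\m S_b)$;
\STATE $\m L_{>b}:=\m L_{>b}-\m Q_b\m L_{[b]}$; \
$\m L_{[b]}:=\m A_b^{-1}\m L_{[b]}$;
\ENDFOR
\STATE \textbf{return} $\m L$ and $\U=[\U_1,\dots,\U_r]$;
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:correct}
If Algorithm~\ref{alg} does not fail, then its output is correct and
\begin{equation}\label{eq:size}
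n(\ard\m L+\acd\U)\le32\,\varepsilon_r+68\sum_{1\le b<r}k_b\varepsilon_b .
\end{equation}
\end{lem}
\begin{proof}
By the predictable degree property, after round $b$ the matrix $\N$ is a minimal
kernel basis $\N_{k_b}$ of the first $n-k_b$ rows of $C\F$. The rows $(C\F)_{[b]}$
map the module generated by $\N_{k_{b-1}}$ onto the module with basis $\G_b$, with
kernel generated by $\N_{k_b}$. So $[\m V_b,\N_{k_b}]$ is another basis of the
first module. Hence $\m V=[\m V_1,\dots,\m V_r]$ is unimodular, and $C\F\m V$ is
block triangular with diagonal blocks $\G_b$. The row operations with the $\m Q_b$
clear its other blocks.

Let $s$ be the last diagonal entry of $\m S_b$, and write
$\m A_b=\m\Gamma_b+s\m Z$. Then
\[
\m A_b\m S_b=\m\Gamma_b\m S_b\left(I+(s\m S_b^{-1})\m\Gamma_b^{-1}\m Z\m S_b\right).
\]
Thus $\m B_b=\G_b^{-1}\m A_b\m S_b$ is polynomial. Its determinant is a nonzero
constant, and $\m A_b^{-1}\G_b\m B_b=\m S_b$. This proves correctness.

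Since $\deg\G_b^{-1}\le0$, we have $\deg\m B_b\le15\varepsilon_b$ and
$\deg\m Q_b\le4\varepsilon_b$. So $\deg\U_b\le18\varepsilon_b$, and at the end
$\deg\m L_{[b]}\le14\varepsilon_b+4(\varepsilon_1+\dots+\varepsilon_{b-1})$. The
left side of \eqref{eq:size} is therefore at most
$\sum_b(32m_b+4k_b)\varepsilon_b$. Finally $m_r=1$, and $m_b\le2k_b$ for $b<r$.
\end{proof}

\begin{lem}\label{lem:succeed}
If $C$ is good and $\varepsilon_b\ge\delta_{\max(k_b,1)}$ for all $b$, then
Algorithm~\ref{alg} does not fail.
\end{lem}
\begin{proof}
Lemma~\ref{lem:balance} gives the requirement on $\N$. It also gives
$\deg\G_b\le\deg\m D\le2\varepsilon_b$.

We next show that $\m V_b$ exists. For $b=r$ it is a constant multiple of $\N_1$.
For $b<r$ we need a polynomial solution of
$\F_{k_b}\m V_b=\left[\begin{smallmatrix}0\\ \G_b\end{smallmatrix}\right]$ of degree
at most $3\varepsilon_b$. Some polynomial solution exists because $\G_b$ is a
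column basis of $\m D$. Condition (ii) supplies the rational solution
$g^{-1}\m X\left[\begin{smallmatrix}0\\ \G_b\end{smallmatrix}\right]$, of degree at
most $\mu_{k_b}+2\varepsilon_b\le3\varepsilon_b$. The two solutions differ by
rational combinations of the columns of $\N_{k_b}$. Lemma~\ref{lem:round} now gives
the required $\m V_b$.

Let $\G_b\m W_b$ be the Hermite form of $\G_b$. Then
$\m T=C\F\m V\diag(\m W_1,\dots,\m W_r)$ is triangular with monic diagonal. By (i)
this diagonal is $s_1,\dots,s_n$. Together with \eqref{eq:delta}, this gives the
requirements on $\m S_b$.

Moreover $s_j$ divides column $j$ of $\m T$. Indeed $s_1$ divides every entry.
Clearing the first column by row operations leaves the other columns unchanged. The
trailing block then has invariant factors $s_2,\dots,s_n$, and induction applies.
So $\m T=\m\Gamma\m S$ with $\m\Gamma$ polynomial and unit triangular. Its diagonal
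blocks are the $\m\Gamma_b$. The matrix $\m Q_b$ is the part of $\m\Gamma$ below
$\m\Gamma_b$, multiplied by $\m\Gamma_b^{-1}$. Both are therefore polynomial.
\end{proof}

\begin{thm}\label{thm:smithup}
If $|\K|\ge8n^3d$, then $\F$ has unimodular multipliers with $\m L\F\U=\m S$ and
$\ard\m L+\acd\U\le168\,\lambda(\F)$.
\end{thm}
\begin{proof}
A good $C$ exists by Lemma~\ref{lem:good}. Take
$\varepsilon_b=\delta_{\max(k_b,1)}$. Since the $\delta_k$ are nonincreasing, for
$b<r$ we have $k_b\delta_{k_b}\le2\sum_{k_{b+1}<k\le k_b}\delta_k$. Also
$\varepsilon_r=\delta_1\le n\lambda(\F)$. So the right side of \eqref{eq:size} is at
most $(32+136)\,n\lambda(\F)$.
\end{proof}

\begin{exmp}
For the bidiagonal matrix of Example~\ref{ex:lambda}, Smith multipliers are the
factorizations $\F^{-1}=\U\m L$ into square polynomial matrices. The choice
$\m L=I$ has $\acd\U=(n-1)d/2$. Over a large enough field,
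Theorems~\ref{thm:smithlow} and~\ref{thm:smithup} show that the best choice has
$\ard\m L+\acd\U=\Theta(d\log n)$. \qed
\end{exmp}

\subsection{Computational Cost}

For matrices of dimensions $O(k)$ and degree $O(e)$, with $e\ge1$, each of the
following costs $O^\sim(k^\omega e)$ operations deterministically: a shifted
minimal kernel basis, for a shift with entries $O(e)$ \cite{ZLS12}; a column basis
\cite{ZL13}; and, for nonsingular input, a column reduced form \cite{GSSV12} and
the Hermite form \cite{ZL16,LNZ17}. Division by a column reduced matrix has the
same cost by Newton iteration at infinity, and exactness is tested by multiplying
back.

\begin{thm}\label{thm:cost}
If $|\K|\ge8n^3d$, there is a Las Vegas algorithm that computes $\m S$ and
unimodular $\m L,\U$ with $\m L\F\U=\m S$ and $\ard\m L+\acd\U=O(d\log n)$, using
an expected $O^\sim(n^\omega d)$ field operations.
\end{thm}
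\begin{proof}
Draw $C$ as in Lemma~\ref{lem:good}. If it is invertible, run Algorithm~\ref{alg}
with $\varepsilon_b=nd/\max(k_b,1)$. Repeat until a run succeeds. By
\eqref{eq:delta} and Lemma~\ref{lem:succeed}, the expected number of trials is at
most two. Since $r=O(\log n)$, Lemma~\ref{lem:correct} gives correctness and the
degree bound.

To find $\m Y$, put $t=\lfloor3\varepsilon_b\rfloor$ and compute a minimal kernel
basis of $[\m D,-\G_b]$ for the shift $(\cdeg\N,t,\dots,t)$. Keep the columns of
shifted degree at most $t$. Their last $m_b$ entries are constant. By the
predictable degree property, $\m Y$ exists exactly when these constant parts span
$\K^{m_b}$. Constant combinations of the kept columns then give
$\left[\begin{smallmatrix}\m Y\\ I\end{smallmatrix}\right]$.

Consider round $b$ and put $k=k_{b-1}$. We have
$\varepsilon_1+\dots+\varepsilon_b=O(nd/k)$. So until a failure occurs, the input
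to every operation has degree $O(nd/k)$. Each basis computation, normal form,
division and lift has dimensions $O(k)$ and costs $O^\sim(k^{\omega-1}nd)$. Each
product has two dimensions at most $k$ and the third at most $n$, and costs
$O^\sim(k^{\omega-2}n^2d)$. Both costs are in $O^\sim(n^\omega d)$, and there are
$O(\log n)$ rounds.
\end{proof}

\section{Conclusion}\label{sec:concl}

The multiplier omitted in \cite{ZL16} can require $\Omega(n^3d)$ coefficients,
whichever triangular form and row order are chosen. Over large enough fields,
constant row transformations lower its worst case average column degree to
$\Theta(d\log n)$ for $d\ge2$, and no further. The same order is necessary and
sufficient for Smith multipliers, for all $d\ge1$.

Several questions remain. We have not determined the leading constant for the Smith
form, or whether the logarithm persists when one sums the degrees of individual
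entries. Our logarithmic upper bounds need a large field, and our algorithm needs
random choices. Finally, Theorem~\ref{thm:mix} is an existence statement. We do not
know whether a multiplier with its sharp degree bound can be computed in
$O^\sim(n^\omega d)$ operations.

\end{document}
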